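# How Much Sparsity Does a Quantile with Missing Response Need? Two Phase Transitions in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the marginal quantile of a response that is missing at random. The outcome follows a normal linear model, the complete cases have standard normal covariates, and the selection probability is arbitrary apart from a positive lower bound. Let $\gamma$ be the number of covariates per complete case and $r^2$ the coefficient of determination. Every moment of the response is root-$n$ estimable for every $\gamma$, without sparsity. A quantile is root-$n$ estimable without sparsity if and only if $\gamma\le 1/(1+r^2)$. Beyond this threshold we find the exact minimax rate, including its logarithmic factor, and attain it adaptively. A second transition occurs at $\gamma=1$. Below it, a number of nonzero coefficients proportional to $n$ is compatible with root-$n$ estimation. Above it, root-$n$ estimation is possible if and only if that number is at most $n^{1-c}$ for some $c>0$.

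## 1. Introduction

When responses are missing at random, features of their distribution can be recovered by weighting or by imputation. For quantiles with a fixed number of covariates, see Firpo (2007). When the number $p$ of covariates is comparable to the sample size $n$, neither the weights nor the imputations need be consistent.

For the response mean, this situation is increasingly well understood. Athey, Imbens and Wager (2018) avoid a selection model by assuming a very sparse linear outcome model. Yadlowsky (2022) and Jiang et al. (2025) obtain root-$n$ rates without sparsity when least squares is feasible. For Gaussian covariates with known covariance and a generalized linear selection model, Celentano and Wainwright (2023) prove consistency when $p>n$. Chen, Liu and Mukherjee (2024) then reach the root-$n$ rate for every limit of $p/n$.

The results for quantiles rely on nuisance functions that can be estimated consistently. Belloni et al. (2017) use sparse models for both the outcome and the selection probability. Zhang, Liu and Zhang (2026) use higher-order corrections under smoothness conditions. Su and Wang (2020) dispense with the selection model by using a parametric conditional distribution with a linear index. Their main theorem requires $s^4\log p=o(\sqrt n)$, where $s$ bounds the sparsity of the regression coefficient and of a dual vector. They simulate a normal linear outcome with $p$ between $n/4$ and $2n$, observe that the condition seems too strong, and relax it by data splitting.

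This suggests a question. With a normal linear outcome, $p\asymp n$ and no selection model, does a quantile need any sparsity, and if so how much? We answer it for Gaussian complete cases. Let $s$ be the number of nonzero regression coefficients.

| Covariates per complete case | Sparsity for root-$n$ estimation |
|---|---|
| $\gamma\le 1/(1+r^2)$ | None is needed. |
| $1/(1+r^2)<\gamma<1$ | Some is needed, and $s\le c_0n$ suffices. |
| $\gamma>1$ | $s\le n^{1-c}$ for some $c>0$ is necessary and sufficient. |

We also determine the minimax rate without sparsity for every $\gamma$. To our knowledge, the two transitions and this rate are new.

Several tools are borrowed. The moment estimator of $r^2$ is a version of that of Dicker (2014), and the ridge calculation is as in Dicker (2016). One of our imputations adapts the unbiased estimator of a normal probability due to Kolmogorov (1950). Another combines debiasing (Zhang and Zhang, 2014) with unbiased estimation of powers by Hermite polynomials (Cai and Low, 2011). It parallels the bias reduction of Koltchinskii (2022) for smooth functionals in dimension $n^{1-c}$.

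Polynomial rates for very smooth targets are known in Gaussian deconvolution (Butucea and Comte, 2009; Kim and Sen, 2026), and Kim (2014) uses Hermite functions in lower bounds for normal mixtures. Hiding a moment-matched perturbation in an unknown direction follows Diakonikolas, Kane and Stewart (2017). Our main tasks are to reduce an arbitrary $p$-variate selection probability to a one-dimensional problem, and to show that no estimator can improve on this reduction.

Section 2 constructs the estimators, and Section 3 gives the conditions and theorems. Section 4 derives the minimax exponent. The remaining proofs are in the Appendix.

## 2. Methodology

Write $\|\cdot\|$ for the Euclidean or operator norm. The notation $a_n\lesssim b_n$ means $a_n\le Cb_n$, and $a_n\asymp b_n$ means that this holds in both directions. Positive constants $c,C$ may change between occurrences.

Let $\phi$ and $\Phi$ be the density and distribution function of $Z\sim N(0,1)$. The inner product and norm of $L_2(\phi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\phi$. The monic Hermite polynomials are $He_k$, and $H_k=He_k/\sqrt{k!}$. For $0\le t\le1$, put
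$$T_tf(x)=Ef\big(tx+\sqrt{1-t^2}\,Z\big).$$
This operator is self-adjoint, and $T_tH_k=t^kH_k$. Mehler's formula states that $EH_j(Z)H_k(Z')=t^kI[j=k]$ for jointly normal standard variables with correlation $t\in[-1,1]$.

We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $Y=X^\top\beta+\sigma\varepsilon$ and $\delta$ indicates that $Y$ is observed. The target $q_0$ is the $\tau$-quantile of the distribution function $F$ of $Y$. Let $\pi(x)=P(\delta=1\mid X=x)$ and $\eta=P(\delta=1)$. There are $n_1$ complete and $n_0$ incomplete cases, and $\mathbb P_0$ denotes the average over the latter.

Suppose that $X\mid\delta=1\sim N(0,I_p)$, and write $E_1$ for expectation under this law. Relative to it, $X\mid\delta=0$ has density
$$g(x)=\frac{\eta\{1-\pi(x)\}}{(1-\eta)\pi(x)}.$$
Put $\nu^2=\|\beta\|^2+\sigma^2$, $r_\beta=\|\beta\|/\nu$, $u=\beta/\|\beta\|$ and $\bar g(z)=E_1[g(X)\mid X^\top u=z]$. Then
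$$F(y)=\eta\Phi(y/\nu)+(1-\eta)F_0(y),\qquad F_0(y)=\int_{-\infty}^{y/\nu}(T_{r_\beta}\bar g)\,\phi .\tag{2.1}$$
Given an estimator $\hat F_0$, we always take
$$\hat F(y)=\frac1n\sum_{\delta_i=1}I[Y_i\le y]+\frac{n_0}{n}\hat F_0(y),\qquad \hat q=\inf\{y:\hat F(y)\ge\tau\}.\tag{2.2}$$
If any formula is undefined, we set $\hat q=0$.

For $\gamma>0$ and $0<r<1$, define $\rho=\rho(\gamma,r)\in(0,1)$ by
$$\frac{\rho^2(1-r^2\rho^2)}{1-\rho^2}=\frac{r^2}{\gamma}.\tag{2.3}$$
The left side increases from $0$ to $\infty$ with positive derivative. Thus $\rho$ is smooth in $(\gamma,r)$, and
$$\rho\ge r\quad\Longleftrightarrow\quad\gamma\le1/(1+r^2).\tag{2.4}$$
We will see that $\rho$ is the limiting correlation between the ridge index and the true index. The fitted indices of the incomplete cases therefore reveal $T_\rho\bar g$, whereas (2.1) calls for $T_r\bar g$. If $\rho\ge r$, we pass from the first to the second by adding noise. If $\rho<r$, noise must be removed.

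For the case $\rho<r$, let $\psi_k(x)=\pi^{-1/4}H_k(\sqrt2x)e^{-x^2/2}$ be the orthonormal Hermite functions. Put $a=\sqrt{1-\rho^4}$ and $h_k(x)=a^{-1/4}\psi_k(x/\sqrt a)$. Define
$$\mu_k=\|T_\rho h_k\|_\phi,\qquad G_k=\frac{T_\rho h_k}{\mu_k},\qquad C_k(z)=\int_{-\infty}^z(T_rh_k)\phi,$$
and, for $t\in\{\rho,r\}$,
$$\theta_t=\left(\frac{a-1+t^2}{a+1-t^2}\right)^{1/2}.$$
Let $K$ be the least positive integer with $K^{1/2}\theta_\rho^{2K}\le1/n$.

The estimator for unrestricted $\beta$ is computed as follows. Sums in Steps 1 and 2 run over complete cases.

**Step 1.** Compute
$$\hat\nu^2=\frac1{n_1}\sum_iY_i^2,\qquad \hat r^2=\frac{\sum_{i\ne j}Y_iY_jX_i^\top X_j}{n_1(n_1-1)\hat\nu^2},\qquad\hat\rho=\rho(p/n_1,\hat r).$$

**Step 2.** Compute
$$\hat\beta=\Big\{\sum_iX_iX_i^\top+p(\hat r^{-2}-1)I_p\Big\}^{-1}\sum_iX_iY_i,\qquad \hat u=\hat\beta/\|\hat\beta\|.$$

**Step 3.** If $\hat r\le\hat\rho+n^{-1/4}$, put $\hat t=\min(1,\hat r/\hat\rho)$ and
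$$\hat F_0(y)=\mathbb P_0\,\Phi\left(\frac{y/\hat\nu-\hat tX^\top\hat u}{\sqrt{1-\hat t^2}}\right),\tag{2.5}$$
with the summand read as an indicator when $\hat t=1$. Otherwise put
$$\hat F_0(y)=\sum_{k=0}^K\frac{C_k(y/\hat\nu)}{\mu_k}\,\mathbb P_0G_k(X^\top\hat u),\tag{2.6}$$
where $K,C_k,\mu_k,G_k$ are evaluated at $(\hat\rho,\hat r)$. Obtain $\hat q$ from (2.2).

For sparse $\beta$, reserve $m$ complete cases and compute the square-root Slope estimator $b$ from the others. On the reserved cases, put $R_i=Y_i-X_i^\top b$ and
$$\hat d=\frac1m\sum_iR_iX_i,\qquad \hat v=\frac p{m^2}\sum_iR_i^2,\qquad \hat\sigma^2=\frac1m\sum_iR_i^2-\frac{\sum_{i\ne j}R_iR_jX_i^\top X_j}{m(m-1)}.$$
For $\gamma<1$ we use $m=\lfloor\sqrt\gamma\,n_1\rfloor$ and
$$\hat F_0(y)=\mathbb P_0\,\Phi\left(\frac{y-X^\top(b+\hat d)}{\sqrt{\hat\sigma^2-\hat v}}\right).\tag{2.7}$$
For arbitrary $\gamma$ we use $m=\lfloor n_1/2\rfloor$, a fixed integer $J$, and
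$$\hat F_0(y)=\sum_{k=0}^J\frac{(-1)^k\hat v^{k/2}}{k!\,\hat\sigma^k}\,\mathbb P_0\left[\Phi^{(k)}\Big(\frac{y-X^\top b}{\hat\sigma}\Big)He_k\Big(\frac{X^\top\hat d}{\sqrt{\hat v}}\Big)\right].\tag{2.8}$$

## 3. Asymptotic Properties

Fix $\tau,r\in(0,1)$, $\gamma>0$ and $0<\eta_0<\eta<1$. We use the following conditions.

- **(A.1)** $Y=X^\top\beta+\sigma\varepsilon$, where $\sigma>0$ and $\varepsilon\sim N(0,1)$ is independent of $(X,\delta)$.
- **(A.2)** $P(\delta=1)=\eta$ and $\inf_x\pi(x)\ge\eta_0$.
- **(A.3)** $X\mid\delta=1\sim N(0,I_p)$, where $p=p_n=\gamma\eta n+O(\sqrt n)$.
- **(A.4)** $|r_\beta^2-r^2|\le10p^{-1/2}$.

For $s\ge1$, let $\mathcal P_n(s)$ be the set of laws satisfying these conditions with at most $s$ nonzero entries in $\beta$. All $O_p$ statements are uniform over the class under discussion. We call $q_0$ *root-$n$ estimable* if some estimator satisfies $(\hat q-q_0)/\sigma=O_p(n^{-1/2})$.

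**Remark 1.** Condition (A.1) includes missingness at random. The bound in (A.2) is equivalent to
$$0\le g\le B:=\frac{\eta(1-\eta_0)}{(1-\eta)\eta_0},$$
and $B>1$. Every density $g$ with this bound is allowed. Condition (A.4) localizes the signal strength so that the rate can be expressed through $r$. Steps 1–3 use none of $r,\sigma,\eta,\eta_0$.

Condition (A.3) specifies the covariate law among complete cases only, so the population covariate law remains unknown. The upper bounds use this condition, and hence do not contain the bounded-design theorem of Su and Wang (2020). The lower bounds hold in every larger model.

When $\gamma>1/(1+r^2)$, define
$$\kappa=\frac{\log\theta_r}{\log\theta_\rho}=\frac{\operatorname{artanh}\{(1-r^2)/\sqrt{1-\rho^4}\}}{\operatorname{artanh}\{(1-\rho^2)/\sqrt{1-\rho^4}\}}\in(0,1).$$

**Theorem 1.** *Let*
$$\epsilon_n=\begin{cases}n^{-1/2},&\gamma\le1/(1+r^2),\\ n^{-\kappa/2}(\log n)^{-(2+\kappa)/4},&\gamma>1/(1+r^2).\end{cases}$$
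*Over $\mathcal P_n(p)$, the estimator of Steps 1–3 satisfies $(\hat q-q_0)/\sigma=O_p(\epsilon_n)$. Conversely, for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde q}\ \sup_{P\in\mathcal P_n(p)}P\big(|\tilde q-q_0|\ge c\sigma\epsilon_n\big)\ge\frac14,$$
*where the infimum is over all estimators.*

By (2.4), root-$n$ estimation is possible exactly when the ridge prediction is at least as well correlated with the true index as the response itself is. For $r^2=1/2$ the threshold is $\gamma=2/3$. The exponent $\kappa/2$ is then about $0.37$, $0.26$ and $0.20$ at $\gamma=1$, $2$ and $4$. The rate is polynomial for every $\gamma$, although $\beta$ is never consistently estimable in this class.

**Remark 2.** Moments have no such threshold. We have $E[H_k(Y/\nu)\mid\delta=0]=r_\beta^k\langle H_k,\bar g\rangle$. By Lemma 3 and (5.2) below, $(\hat r/\hat\rho)^k\mathbb P_0H_k(X^\top\hat u)$ estimates this quantity at the root-$n$ rate, for every fixed $k$ and every $\gamma$. There is also no threshold for quantiles if $\pi(x)$ is known, because inverse probability weighting works in any dimension.

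**Theorem 2.**

*(i) If $\gamma<1$, there is $c_0>0$ such that $q_0$ is root-$n$ estimable over $\mathcal P_n(c_0n)$. The rate is attained with (2.7).*

*(ii) If $\gamma>1$, then $q_0$ is root-$n$ estimable over $\mathcal P_n(s_n)$ if and only if*
$$\limsup_{n\to\infty}\frac{\log s_n}{\log n}<1.$$
*Under this condition the rate is attained with (2.8) for a large enough $J$, whatever the value of $\gamma$.*

For example, take $s_n=n/(\log n)^{100}$. Then $\beta$ is consistently estimable for every $\gamma$, and the conditional distribution is analytic in the index. Nevertheless the median is root-$n$ estimable at $\gamma=0.99$ and not at $\gamma=1.01$. The selection probabilities that cause this failure converge uniformly to a constant.

The theorems concern rates and do not give limit distributions. They also leave open the largest $c_0$ in (i) and the necessary sparsity at $\gamma=1$.

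## 4. Derivation of the minimax exponent

The scale $a=\sqrt{1-\rho^4}$ makes the $h_k$ singular functions of $T_\rho:L_2(dx)\to L_2(\phi)$. The singular values decay like $\theta_\rho^k$, while the coefficients of the target decay like $\theta_r^k$. The definition of $K$ gives
$$K\asymp\log n,\qquad \theta_\rho^K\asymp n^{-1/2}K^{-1/4},\qquad K^{-1/2}\theta_r^K\asymp\epsilon_n.\tag{4.1}$$

**Lemma 1.** *Let $0<\rho<r<1$.*

*(a) The $G_k$ are orthonormal in $L_2(\phi)$. Locally uniformly in $(\rho,r)$,*
$$\mu_k\asymp\theta_\rho^k,\qquad\int|h_k|\lesssim(k+1)^{1/4},\qquad\sup_z|C_k(z)|\lesssim(k+1)^{-3/4}\theta_r^k.$$

*(b) For bounded measurable $f$,*
$$\langle G_k,T_\rho f\rangle=\mu_k\int fh_k,\qquad\int_{-\infty}^z(T_rf)\phi=\sum_{k\ge0}C_k(z)\int fh_k.$$

*(c) For fixed $z$ and all large $n$, there is $f_n$ such that*
$$|f_n|\le1,\qquad\int f_n\phi=0,\qquad\|T_\rho f_n\|_\phi^2\le\frac1n,\qquad\int_{-\infty}^z(T_rf_n)\phi\ge c\epsilon_n.$$

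*Proof.* We use the classical facts $|\psi_k|\le1$, $\int x^2\psi_k^2=k+1/2$,
$$\psi_k''=(x^2-2k-1)\psi_k,\qquad\sqrt2\,\psi_k'=\sqrt k\,\psi_{k-1}-\sqrt{k+1}\,\psi_{k+1},\tag{4.2}$$
and, uniformly on compact sets (Szegő, 1975, Section 8.22),
$$\psi_k(x)=\{2/(\pi^2k)\}^{1/4}\big\{\cos(\sqrt{2k}\,x-k\pi/2)+o(1)\big\}.\tag{4.3}$$

The Cauchy–Schwarz inequality with weight $x^2+k+1/2$ gives $\int|\psi_k|\lesssim(k+1)^{1/4}$. The function $\psi_k'^2+(2k+1-x^2)\psi_k^2$ has derivative $-2x\psi_k^2$, so it is largest at zero. At a maximum of $|\psi_k'|$ its second term vanishes, because $\psi_k''=0$ there. Hence (4.2) and (4.3) give
$$\sup_x|\psi_k'(x)|\lesssim(k+1)^{1/4}.\tag{4.4}$$

(a) The generating function of the $h_k$ is
$$\sum_k\frac{h_k(x)z^k}{\sqrt{k!}}=(a\pi)^{-1/4}\exp\left\{-\frac{(x-\sqrt{2a}\,z)^2}{2a}+\frac{z^2}2\right\}.$$
Apply $T_t$ for $t\in\{\rho,r\}$ and compare coefficients. With $\zeta=1-t^2<a$, this gives
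$$T_th_k(x)=\frac{a^{1/4}}{\sqrt{a+\zeta}}\,\theta_t^k\,\psi_k(A_tx)\,e^{D_tx^2/2},\qquad A_t^2=\frac{t^2a}{a^2-\zeta^2},\quad D_t=\frac{t^2\zeta}{a^2-\zeta^2}.$$
Since $a^2=1-\rho^4$, we have $D_\rho=1/2$ and $D_r<1/2$. The first identity proves orthogonality and $\mu_k=\mu_0\theta_\rho^k$.

Put $W(x)=\exp\{-(1-D_r)x^2/(2A_r^2)\}$. Then $C_k(z)$ equals $\theta_r^k\int_{-\infty}^{A_rz}\psi_kW$ times a positive constant free of $k$ and $z$. By (4.2) and two integrations by parts,
$$
\begin{aligned}
(2k+1)\int_{-\infty}^x\psi_kW&=-\psi_k'(x)W(x)+\psi_k(x)W'(x)+\int_{-\infty}^x\psi_k(y)\{y^2W(y)-W''(y)\}\,dy\\
&=-\psi_k'(x)W(x)+O(1),
\end{aligned}\tag{4.5}
$$
uniformly in $x$ and $k$. Together with (4.4), this bounds $C_k$.

(b) For $f\in L_2(dx)$, expand $f$ in the orthonormal basis $(h_k)$. For bounded $f$, apply the result to $f(x)I[|x|\le M]$ and let $M\to\infty$. The bounds in (a) justify dominated convergence in the series.

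(c) For $k\in\{K,K+1\}$, take
$$f=k^{-1/4}\big(\sqrt k\,h_{k-1}-\sqrt{k+1}\,h_{k+1}\big).$$
By (4.2) and (4.4), $|f|\le C$. By (a), $\|T_\rho f\|_\phi^2\lesssim k^{1/2}\theta_\rho^{2k}\lesssim1/n$.

At $x=A_rz$, (4.2) and (4.3) give $\psi_{k\pm1}'(x)=\pm\sqrt{2k}\,\psi_k(x)+o(k^{1/4})$. Substituting in (4.5) shows that
$$\int_{-\infty}^z(T_rf)\phi=c_z\,k^{-1/2}\theta_r^k\big\{\cos(\sqrt{2k}\,x-k\pi/2)+o(1)\big\}$$
for a constant $c_z>0$. The phases for $K$ and $K+1$ differ by $\pi/2+o(1)$, so one of the two cosines has absolute value at least $1/2$. Choose that value of $k$.

Finally, $|\int f\phi|\le\|T_\rho f\|_\phi=o(\epsilon_n)$. Centering $f$ and multiplying by a small constant of the appropriate sign gives $f_n$, by (4.1). ∎

## Appendix. Proof of Main Results

We begin with three lemmas. The first shows that a fixed function of $X$ is nearly uncorrelated with the effect of an isotropic error in the index. This is why no selection model is needed.

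**Lemma 2.** *Let $w\in\mathbb R^p$ have norm $t<1$. Let $\omega$ be uniform on the unit sphere of a subspace $V\perp w$ of dimension at least $p-1$. For $G\in L_2(\phi)$, put*
$$G_\omega(x)=G\big(x^\top w+\sqrt{1-t^2}\,x^\top\omega\big)-EG\big(x^\top w+\sqrt{1-t^2}\,Z\big).$$
*Then every square-integrable, possibly complex, function $A$ satisfies*
$$E_\omega\big|E_1[AG_\omega]\big|^2\le\frac{E_1|A|^2\,\|G\|_\phi^2}{p-1}.$$

*Proof.* The squared norm of the map $A\mapsto E_1[AG_\omega]$ is the norm of the integral operator on the sphere with kernel $E_1[G_\omega G_{\omega'}]$. By Mehler's formula, this kernel is
$$\sum_k\langle G,H_k\rangle^2\Big[\{t^2+(1-t^2)\omega^\top\omega'\}^k-t^{2k}\Big].$$
It is a combination of the kernels $(\omega^\top\omega')^j$, $j\ge1$, with nonnegative coefficients summing to at most $\|G\|_\phi^2$. For $j=1$ the operator norm is $1/\dim V$. For $j\ge2$, Schur's test bounds it by $E|\omega^\top\omega'|^j\le1/\dim V$. ∎

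Put $\Lambda=r^2/(1-r^2)$. Let $\mathbf X$ and $\mathbf Y$ be the complete-case design and responses. Let $\mathcal D$ consist of these and all the $\delta_i$.

**Lemma 3.** *(a) Suppose $\sigma=1$ and $\beta\sim N(0,\Lambda I_p/p)$. The posterior given $\mathcal D$ is $N(\bar\beta,S)$, where $\|S\|\le\Lambda/p$ and*
$$\operatorname{tr}S=\Lambda(1-\rho^2)+O_p(n^{-1/2}),\qquad\|\bar\beta\|^2=\Lambda\rho^2+O_p(n^{-1/2}).\tag{5.1}$$

*(b) Over $\mathcal P_n(p)$, each of $\hat\nu/\nu-1$, $\hat r-r$, $\hat\rho-\rho$ and $\hat u^\top u-\rho$ is $O_p(n^{-1/2})$.*

*Proof.* (a) Here $S=(\mathbf X^\top\mathbf X+pI_p/\Lambda)^{-1}$ and $\bar\beta=S\mathbf X^\top\mathbf Y$. For fixed $\lambda>0$, Theorem 1.1 of Bai and Silverstein (2004) gives
$$\operatorname{tr}(\mathbf X^\top\mathbf X/n_1+\lambda I_p)^{-1}=pM+O_p(1),$$
where $M>0$ solves the Marchenko–Pastur equation $1/M=\lambda+1/(1+pM/n_1)$.

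Take $\lambda=\gamma/\Lambda$ and use $p/n_1=\gamma+O_p(n^{-1/2})$. It follows that $\operatorname{tr}S$ is within $O_p(n^{-1/2})$ of the positive solution of
$$\frac1x=\frac1\Lambda+\frac1{\gamma(1+x)}.$$
By (2.3), that solution is $\Lambda(1-\rho^2)$.

By Chebyshev's inequality, each of $\|\beta\|^2-\Lambda$, $\|\beta-\bar\beta\|^2-\operatorname{tr}S$ and $\bar\beta^\top(\beta-\bar\beta)$ is $O_p(n^{-1/2})$. This proves (5.1). It also shows that the cosine between $\bar\beta$ and $\beta$ is $\rho+O_p(n^{-1/2})$.

(b) By scaling, take $\sigma=1$. The statistics $\hat\nu^2$ and $\hat\nu^2\hat r^2$ are unbiased for $\nu^2$ and $\|\beta\|^2$. Given $n_1$, their variances are $O(n_1^{-1}+pn_1^{-2})$. This proves the first three claims.

The law of $\hat u^\top u$ does not depend on the direction of $\beta$. We may therefore take this direction to be uniform, and couple $\beta$ with a vector $\beta^*\sim N(0,\Lambda I_p/p)$ of the same direction. By (A.4), $\|\beta-\beta^*\|=O_p(n^{-1/2})$.

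Replacing the estimated ridge penalty by $p/\Lambda$ changes $\hat\beta$ by $O_p(n^{-1/2})$, by the resolvent identity. Replacing $\beta$ by $\beta^*$ then changes it by $S\mathbf X^\top\mathbf X(\beta^*-\beta)$, whose norm is at most $\|\beta-\beta^*\|$. The last claim now follows from the proof of (a). ∎

**Lemma 4.** *Fix $\sigma$ and a prior on $\beta$. Let $M_0$ and $M_1$ be the mixture laws of the sample under $g=1$ and under densities $g=1+\Xi_\beta$, respectively. Let $\beta,\beta'$ be independent posterior draws given $\mathcal D$, and put*
$$\chi^2_{\mathcal D}=E\big[\exp\{n|E_1\Xi_\beta\Xi_{\beta'}|\}\mid\mathcal D\big]-1.$$
*Then $\mathrm{TV}(M_0,M_1)\le E\min(1,\chi_{\mathcal D}/2)$.*

*Suppose also that, outside a set of prior probability $\vartheta$, both families lie in a class $\mathcal P$ and their quantiles lie on opposite sides of a fixed interval of length $2x$. Then every estimator has*
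$$\sup_{P\in\mathcal P}P(|\tilde q-q_0|\ge x)\ge\{1-\mathrm{TV}(M_0,M_1)\}/2-\vartheta.$$

*Proof.* The joint law of $(\beta,\mathcal D)$ is the same in both mixtures. Given $\mathcal D$, their likelihood ratio is the posterior mean of $\prod_{\delta_i=0}\{1+\Xi_\beta(X_i)\}$. Its second moment under $M_0$ is
$$E\big[(1+E_1\Xi_\beta\Xi_{\beta'})^{n_0}\mid\mathcal D\big]\le1+\chi^2_{\mathcal D}.$$
The Cauchy–Schwarz inequality gives the first claim. For the second, test $M_0$ against $M_1$ by comparing $\tilde q$ with the midpoint of the interval. ∎

By (2.1), the density of $Y/\nu$ lies between $\eta\phi$ and $B\phi$. The complete-case term in (2.2) has uniform error $O_p(n^{-1/2})$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Consequently, $(\hat q-q_0)/\sigma=O_p(a_n)$ for a sequence $n^{-1/2}\lesssim a_n\to0$ in either of two situations:

- $\sup_y|\hat F_0(y)-F_0(y)|=O_p(a_n)$;
- $\hat F_0$ is nondecreasing, and $\hat F_0(y)-F_0(y)=O_p(a_n)$ at each nonrandom $y$, with constants free of $y$.

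For the second, evaluate $\hat F$ at $q_0\pm L\sigma a_n$ with $L$ large.

### Proof of Theorem 1

We first reduce the problem to one dimension. We then prove the two upper bounds and the two lower bounds.

**(a) Reduction.** Put $\tilde\rho=\hat u^\top u$. Let $\mathcal G$ be generated by the $\delta_i$ and $(\hat\nu,\hat r,\tilde\rho)$. Apply an orthogonal map fixing $u$ to all complete-case covariates. This preserves the law of the data and the generators of $\mathcal G$, and it rotates $\hat u$. Hence, given $\mathcal G$,
$$\hat u=\tilde\rho u+\sqrt{1-\tilde\rho^2}\,\omega,$$
with $\omega$ uniform on the unit sphere of $u^\perp$.

By Lemma 3(b), we may work on the $\mathcal G$-measurable event that the four errors listed there are at most $Ln^{-1/2}$, for a large fixed $L$. Given the $\delta_i$, the incomplete cases are independent of the complete ones.

Apply Lemma 2 with $A=g$, noting that $E_1g^2\le B$, and add the sampling variance. For every $\mathcal G$-measurable choice of $G$,
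$$E\Big[\big\{\mathbb P_0G(X^\top\hat u)-\langle G,T_{\tilde\rho}\bar g\rangle\big\}^2\Bigm|\mathcal G\Big]\le B\|G\|_\phi^2\Big(\frac1{n_0}+\frac1{p-1}\Big).\tag{5.2}$$
We also have, for $t,t'$ bounded away from one,
$$\|T_t\bar g-T_{t'}\bar g\|_\phi\lesssim|t-t'|,\qquad\sup_y|\Phi(y/\hat\nu)-\Phi(y/\nu)|\lesssim n^{-1/2}.\tag{5.3}$$
The first bound follows from the Hermite expansion of $\bar g$.

**(b) Upper bound for $\rho\ge r$.** For large $n$, Step 3 selects (2.5), and $\hat t\tilde\rho=r_\beta+O(n^{-1/2})$. Apply (5.2) to $G=T_{\hat t}I[\,\cdot\le y/\hat\nu]$, whose norm is at most one. We have
$$\langle G,T_{\tilde\rho}\bar g\rangle=\int_{-\infty}^{y/\hat\nu}(T_{\hat t\tilde\rho}\bar g)\phi=F_0(y)+O(n^{-1/2})$$
by (5.3). Since (2.5) is nondecreasing, the result follows.

**(c) Upper bound for $\rho<r$.** For large $n$, Step 3 selects (2.6). Apply Lemma 1 at $(\hat\rho,\hat r)$. Relations (4.1) still hold, because the estimated exponent differs from $\kappa$ by $O(n^{-1/2})$.

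By (5.2) and (5.3), each error
$$Z_k=\mathbb P_0G_k(X^\top\hat u)-\langle G_k,T_{\hat\rho}\bar g\rangle$$
satisfies $E(|Z_k|\mid\mathcal G)\lesssim n^{-1/2}$ when $n_0\asymp n$. Lemma 1(a,b) and (5.3) give
$$\sup_y|\hat F_0-F_0|\lesssim\sum_{k\le K}(k+1)^{-3/4}\Big(\frac{\theta_r}{\theta_\rho}\Big)^k|Z_k|+\sum_{k>K}k^{-1/2}\theta_r^k+n^{-1/2}.$$
Since $\theta_\rho<\theta_r<1$, the conditional expectation of the right side is at most a constant times
$$n^{-1/2}K^{-3/4}(\theta_r/\theta_\rho)^K+K^{-1/2}\theta_r^K+n^{-1/2}\asymp\epsilon_n.$$
Markov's inequality completes the upper bound.

**(d) Lower bound for $\rho\ge r$.** Fix $\sigma=1$ and $\|\beta\|^2=\Lambda$. Take $\Xi_\beta(x)=\frac12n^{-1/2}\operatorname{sign}(x^\top u)$, so that $\chi^2_{\mathcal D}=e^{1/4}-1$. The function $T_r\operatorname{sign}$ is odd and strictly increasing. Hence $\int_{-\infty}^z(T_r\operatorname{sign})\phi<0$ for every $z$. By (2.1), the two quantiles differ by at least $cn^{-1/2}$, and Lemma 4 applies.

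**(e) Lower bound for $\rho<r$.** Use the prior of Lemma 3(a). Take $f_n$ from Lemma 1(c) with $z=\Phi^{-1}(\tau)$, and put
$$\Xi_\beta(x)=\xi f_n(x^\top\beta/\|\beta\|)$$
for a small constant $0<\xi<\min(1,B-1)$.

With prior probability at least $0.98$, we have $|\|\beta\|^2/\Lambda-1|\le10p^{-1/2}$, which implies (A.4). For these $\beta$, consider $y_0=z\sqrt{1+\Lambda}$. When $g=1$, we have $F(y_0)=\tau+O(n^{-1/2})$. When $g=1+\Xi_\beta$, we have $F(y_0)\ge\tau+c\xi\epsilon_n-O(n^{-1/2})$. The two sets of quantiles are therefore separated by a constant multiple of $\xi\epsilon_n$.

Let $Q$ be the cosine between two posterior draws. Then $E_1\Xi_\beta\Xi_{\beta'}=\xi^2\Gamma(Q)$, where
$$\Gamma(t)=\sum_{j\ge1}\langle f_n,H_j\rangle^2t^j,\qquad\Gamma(\rho^2)\le1/n,\qquad\Gamma(1)\le1.$$
If $|Q|\le\rho^2$, then $n|\Gamma(Q)|\le1$. Otherwise write $|Q|=\rho^{2(1-x)}$, where $0<x\le1$ and $x\le C|Q-\rho^2|$. Hölder's inequality gives $n|\Gamma(Q)|\le n^x$.

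For $x\le2/\log n$ we have $n^x\le e^2$. On $[2/\log n,1]$ the function $n^x/x^2$ increases, so $n^x\le nx^2$. In all cases,
$$n|\Gamma(Q)|\le e^2+Cn(Q-\rho^2)^2.\tag{5.4}$$

Choose $L$ so that both errors in (5.1) are at most $Ln^{-1/2}$ with probability at least $0.95$. Condition on such a $\mathcal D$. The variables $\beta^\top\beta'$, $\|\beta\|^2$ and $\|\beta'\|^2$ are Gaussian polynomials of degree two. Their means are within $O(n^{-1/2})$ of $\Lambda\rho^2$, $\Lambda$ and $\Lambda$. Since $\|S\|\le\Lambda/p$, the normal tail bound and Bernstein's inequality give
$$P(|Q-\rho^2|>x\mid\mathcal D)\le Ce^{-cnx^2},\qquad0\le x\le2.$$
By (5.4), a small enough fixed $\xi$ ensures $\chi^2_{\mathcal D}\le0.04$. Thus $\mathrm{TV}(M_0,M_1)\le0.15$, and Lemma 4 with $\vartheta=0.02$ finishes the proof. ∎

### Proof of Theorem 2

Parts (a)–(c) prove the upper bounds, with $\sigma=1$ by scaling. Part (d) proves necessity in (ii).

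**(a) The debiased pilot.** We use the following result of Derumigny (2018), whose design condition is verified for Gaussian matrices by Bellec, Lecué and Tsybakov (2018). Suppose there are $n'\asymp p$ observations with standard normal design, $\beta$ is $s$-sparse, and $s\log(2ep/s)\le cn'$ for a small enough $c$. Then square-root Slope, which requires neither $s$ nor $\sigma$, satisfies
$$\|b-\beta\|^2\le C\sigma^2s\log(2ep/s)/n'\tag{5.5}$$
with probability tending to one uniformly.

Condition on $b$ and the $\delta_i$, and put $d=\beta-b$. By (5.5), in both applications below we may assume $\|d\|\le1$. Put $\nu_d^2=1+\|d\|^2$ and $v=p\nu_d^2/m$. As in Lemma 3(b), $\hat\sigma-1$ and $\hat v-v$ are $O_p(n^{-1/2})$.

Given the residual vector $R$, normal regression of $X_i$ on $R_i$ yields
$$\hat d=\frac{\|R\|^2}{m\nu_d^2}\,d+\frac{\|R\|}m\big(I_p-dd^\top/\nu_d^2\big)^{1/2}\mathbf Z,\qquad\mathbf Z\sim N(0,I_p).$$
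The matrix factor changes $\mathbf Z$ by $O_p(1)$. Also $\|\mathbf Z\|=\sqrt p+O_p(1)$ and $\|R\|=\nu_d\sqrt m+O_p(1)$. With $\omega=\mathbf Z/\|\mathbf Z\|$, which is uniform on the unit sphere, we obtain
$$\|\hat d-d-\sqrt v\,\omega\|=O_p(n^{-1/2}).\tag{5.6}$$
Finally, $g\le B$ implies that every $\mathcal D$-measurable vector $w$ satisfies
$$E\big(\mathbb P_0|X^\top w|^j\mid\mathcal D\big)\le B\,E|Z|^j\,\|w\|^j.\tag{5.7}$$

**(b) Proof of (i).** We have $p/m\to\sqrt\gamma<1$ in probability. By (5.5), a small enough $c_0$ ensures $v\le\gamma^{1/4}<1$ with probability tending to one.

Let $\omega_\perp$ be the normalized projection of $\omega$ onto $\beta^\perp$. It is uniform on the unit sphere of that space, and $\|\omega-\omega_\perp\|=O_p(n^{-1/2})$. By (5.6) and (5.7), the estimator (2.7) is within $O_p(n^{-1/2})$, uniformly in $y$, of
$$\mathbb P_0\,\Phi\left(\frac{y-X^\top\beta-\sqrt v\,X^\top\omega_\perp}{\sqrt{1-v}}\right).$$
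Apply Lemma 2 with $A=g$ and $w=\beta/(\|\beta\|^2+v)^{1/2}$, and add the sampling variance. Up to $O_p(n^{-1/2})$, the last display equals
$$E\left[\Phi\left(\frac{y-X^\top\beta-\sqrt v\,Z}{\sqrt{1-v}}\right)\Bigm|\delta=0\right]=E\big[\Phi(y-X^\top\beta)\mid\delta=0\big]=F_0(y).$$
Since (2.7) is nondecreasing, (i) follows.

**(c) Sufficiency in (ii).** Suppose $s_n\le n^{1-c}$ for large $n$. Then (5.5) gives $\|d\|\le n^{-c/3}$ with probability tending to one. Choose $J+1\ge3/(2c)$.

The functions $\Phi^{(k)}(z)$ and $z\Phi^{(k+1)}(z)$ are bounded, and $v^{k/2}He_k(x/\sqrt v)$ is a polynomial in $(x,v)$. By (5.6) and (5.7), replacing $(\hat\sigma,\hat v,\hat d)$ by $(1,v,d+\sqrt v\,\omega)$ therefore changes (2.8) by $O_p(n^{-1/2})$, uniformly in $y$. Now expand
$$v^{k/2}He_k\Big(\frac{X^\top d}{\sqrt v}+X^\top\omega\Big)=\sum_{j=0}^k\binom kj(X^\top d)^{k-j}v^{j/2}He_j(X^\top\omega).$$

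The terms with $j=0$ form the Taylor polynomial of $\Phi(y-X^\top\beta)$ about $y-X^\top b$. The averaged remainder is at most $C\,\mathbb P_0|X^\top d|^{J+1}=O_p(n^{-1/2})$. The Dvoretzky–Kiefer–Wolfowitz inequality for $X^\top\beta$ gives
$$\sup_y|\mathbb P_0\Phi(y-X^\top\beta)-F_0(y)|=O_p(n^{-1/2}).$$

For $1\le j\le k$, use Fourier inversion of $\Phi^{(k)}$. The supremum over $y$ of the corresponding term is at most
$$C\int|t|^{k-1}e^{-t^2/2}\,\Big|\mathbb P_0\big[e^{-\mathrm itX^\top b}(X^\top d)^{k-j}He_j(X^\top\omega)\big]\Big|\,dt.$$
Apply Lemma 2 with $w=0$, $G=He_j$ and $A(x)=g(x)e^{-\mathrm itx^\top b}(x^\top d)^{k-j}$. After adding the sampling variance, the average inside the integral has second moment $O(1/n)$, uniformly in $t$. Each such term is thus $O_p(n^{-1/2})$, which proves sufficiency.

**(d) Necessity in (ii).** Suppose $\gamma>1$ and $\limsup\log s_n/\log n\ge1$. Fix $t\in(1,\gamma)$ and a large integer $k$. We show that, along a subsequence, every estimator has worst-case probability at least $1/4$ of an error of size
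$$c\,k^{-3/4}(\gamma/t)^{k/2}n^{-1/2},\tag{5.8}$$
where $c$ does not depend on $k$. Since $k$ is arbitrary, this excludes root-$n$ estimation. All limits below have $k$ fixed.

*The prior.* Put
$$\alpha=\frac1{2k+5},\qquad\Delta=n^{-\alpha},\qquad\ell=\lceil n^\alpha\rceil,\qquad s'=\lfloor(p-1)/\ell\rfloor,\qquad p'=\ell s'.$$
Then $p'/p\to1$, and $s'+1\le s_n$ along a subsequence.

Divide $p'$ coordinates, excluding the first, into $s'$ blocks of length $\ell$. Independently in each block, choose one coordinate uniformly and give it the value $\pm1/\sqrt{s'}$ with a fair sign. Call the resulting unit vector $U$. Let $\beta$ have first coordinate $\beta_1$ and remaining part $\Delta U$, and set $\sigma^2=1-\Delta^2$. Choose $\beta_1>0$ so that $r_\beta=r$. Then $\beta_1\to\sqrt\Lambda$ and $\sigma\to1$. When $g=1$, the quantile is $y_0=\Phi^{-1}(\tau)(1+\beta_1^2)^{1/2}$.

*The perturbation.* Choose a bounded $f$ with $\langle f,H_j\rangle=I[j=k]$ for $0\le j\le k$. A polynomial restricted to $[-1,1]$ will do, since the Gram matrix of $H_0,\dots,H_k$ on that interval is invertible. With $x_1$ the first coordinate of $x$, put
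$$\Xi_\beta(x)=\xi_n\operatorname{sign}\{H_{k-1}(y_0-\beta_1x_1)\}\,f(x^\top U),\qquad\xi_n^2=\frac1{2n}\Big(\frac\gamma{t\Delta^2}\Big)^k.$$
We have $E_1\Xi_\beta=0$ and $\xi_n\to0$. Hence $g=1+\Xi_\beta$ is admissible for large $n$.

In $L_2(\phi)$, $T_\Delta f=\Delta^kH_k+O(\Delta^{k+1})$. Also $\int_{-\infty}^zH_k\phi=-k^{-1/2}H_{k-1}(z)\phi(z)$. Conditioning on the first covariate shows that, under the perturbation,
$$\tau-F(y_0)=(1-\eta)\xi_n\Delta^k\Big\{k^{-1/2}E\big|(H_{k-1}\phi)(y_0-\beta_1Z)\big|+o(1)\Big\}.$$
By (4.3), the expectation is at least $c\int_{-1}^1|H_{k-1}|\ge ck^{-1/4}$. The quantiles are therefore separated by an amount of the form (5.8).

*The posterior overlap.* Let $Q=U^\top U'$ for two independent posterior draws, and let $\mathcal A=\{|Q|>t\Delta^2/\gamma\}$. We claim that, with probability tending to one,
$$P(\mathcal A\mid\mathcal D)\le\exp(-cn\Delta^4).\tag{5.9}$$

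Condition on the $\delta_i$, on the complete-case covariates outside the blocks, and on $R_i=Y_i-\beta_1X_{i1}\sim N(0,1)$. Their joint law does not involve $U$. We may assume that
$$\lambda:=\Delta^2\|R\|^2/p'=\{1+o(1)\}\Delta^2/\gamma.$$
Rotate the $n_1\times p'$ matrix of block covariates on the left so that its first row corresponds to $R/\|R\|$. Its rows are then independent normal vectors with covariance $I-\Delta^2UU^\top$. The first has mean $\sqrt{p'\lambda}\,U$, and the others have mean zero. Call their joint density $L_U$.

Let $L_*$ be the density under which the first row is $N(0,(1+\lambda)I)$ and the others are independent $N(0,I)$. We bound $\int L_UL_{U'}/L_*$. Each centered row contributes the factor $(1-\Delta^4Q^2)^{-1/2}$. The density of the first row is at most $(1-\Delta^2)^{-1/2}$ times that of $N(\sqrt{p'\lambda}\,U,I)$. Its contribution is thus at most
$$\frac1{1-\Delta^2}\Big(1+\frac{\lambda^2}{1+2\lambda}\Big)^{p'/2}\exp\Big\{p'\lambda\,\frac{(1+\lambda)Q-\lambda}{1+2\lambda}\Big\}.$$
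Since $n\Delta^4=o(p'\lambda)$, we obtain, uniformly in $U,U'$,
$$\int\frac{L_UL_{U'}}{L_*}\le2\exp\Big[\{1+o(1)\}p'\lambda|Q|-\{1+o(1)\}\frac{p'\lambda^2}2\Big].\tag{5.10}$$

Write $E_{\rm pr}$ for expectation over two independent prior draws. The block construction gives
$$E_{\rm pr}e^{xQ}=\Big\{1+\frac{\cosh(x/s')-1}\ell\Big\}^{s'}.$$
Because $\ell\lambda\to0$, it follows that
$$E_{\rm pr}e^{tp'\lambda|Q|}\le2\exp\big[\{t^2/2+o(1)\}p'\lambda^2\big].$$
On $\mathcal A$ we have $|Q|\ge\{t+o(1)\}\lambda$. Hence the exponent in (5.10) is there at most
$$tp'\lambda|Q|-\{t(t-1)+1/2+o(1)\}p'\lambda^2.$$
Combining these bounds,
$$E_{\rm pr}\Big[I_{\mathcal A}\int\frac{L_UL_{U'}}{L_*}\Big]\le4\exp\big[-\{(t-1)^2/2+o(1)\}p'\lambda^2\big].$$
Under the same conditioning, Bayes' formula and the Cauchy–Schwarz inequality give
$$E\sqrt{P(\mathcal A\mid\mathcal D)}=\int\big(E_{\rm pr}[I_{\mathcal A}L_UL_{U'}]\big)^{1/2}\le\Big(E_{\rm pr}\Big[I_{\mathcal A}\int\frac{L_UL_{U'}}{L_*}\Big]\Big)^{1/2}.$$
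Since $p'\lambda^2\asymp n\Delta^4\to\infty$, Markov's inequality proves (5.9).

*Conclusion.* By Mehler's formula,
$$E_1\Xi_\beta\Xi_{\beta'}=\xi_n^2\sum_{j\ge k}\langle f,H_j\rangle^2Q^j.$$
Outside $\mathcal A$, $n$ times its absolute value is at most $1/2+o(1)$. On $\mathcal A$, the same quantity is $O(n^{2\alpha k})$. This is $o(n\Delta^4)$, because $\alpha(2k+4)<1$.

Thus (5.9) yields $\chi^2_{\mathcal D}\le e^{1/2}-1+o_p(1)$, and $\mathrm{TV}(M_0,M_1)<1/2$ for large $n$. Lemma 4 with $\vartheta=0$ gives (5.8) and completes the proof. ∎
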